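\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\ltlX}{\mathsf{X}}
\DeclareMathOperator{\ltlF}{\mathsf{F}}
\DeclareMathOperator{\ltlG}{\mathsf{G}}
\newcommand{\ltlU}{\mathbin{\mathsf{U}}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bigO}{\mathcal{O}}

\title{Translating LTL to Small DPA and LDBA Is NEXP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Translations from linear temporal logic to deterministic parity automata (DPA) and limit-deterministic B\"uchi automata (LDBA) are doubly exponential in the worst case. We ask whether a translation can avoid this cost on all formulae that have much smaller automata. For every fixed $0<\varepsilon<1$, we show that it is NEXP-complete to tell whether a formula with $n$ distinct subformulae has a DPA with at most $2^n$ states or needs more than $2^{2^{n^{1-\varepsilon}}}$. The same gap is NEXP-hard for LDBA and for history-deterministic parity automata. Hence, unless $\mathrm{EXP}=\mathrm{NEXP}$, no translation to any of these runs in time exponential in the formula and polynomial, or even quasi-polynomial, in the smallest possible output. For DPA we identify the exact obstacle: a translation that takes exponential time on all formulae with a $2^n$-state DPA exists if and only if witnesses for NEXP problems can be found in exponential time. The reduction is elementary and uses no past operators.
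\end{abstract}

\section{Introduction}
Specifications written in linear temporal logic (\textsf{LTL})~\cite{pnueli} are usually turned into $\omega$-automata before an algorithm is applied to them. Non-deterministic automata of singly exponential size suffice for model checking~\cite{vw}. Reactive synthesis and probabilistic verification commonly use deterministic parity automata (DPA) and limit-deterministic B\"uchi automata (LDBA), which may have to be doubly exponential~\cite{kv,sejk}.

Semantic translations meet this bound by using formulae as states and creating them on-the-fly~\cite{sejk,eks,ekrs}. Building on Azzopardi et al.~\cite{alp}, Lidell and Piterman~\cite{lp} recently gave such translations to LDBA and DPA for \textsf{LTL} with past (\textsf{pLTL}). These constructions are optimal in the worst case. Their purpose, however, is to produce small automata for formulae that are not worst cases, and worst-case optimality promises nothing about those.

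Over finite words such a promise can be made. The tableau of an \textsf{LTL} formula is deterministic when read backwards, so by Brzozowski's theorem~\cite{brz} the subset construction on its useful states yields the minimal deterministic automaton. This takes time $2^{\bigO(n)}\cdot\poly(m)$, where $n$ is the size of the formula and $m$ that of the minimal automaton. Over infinite words exact minimization is NP-hard~\cite{schewe,ae}. That does not exclude a translation with the same running time whose output is larger than necessary, say with $2^{\bigO(n)}\cdot\poly(m)$ states.

In this paper we show that there is no such translation unless $\mathrm{EXP}=\mathrm{NEXP}$. Let $n$ count the distinct subformulae of a formula, and fix $0<\varepsilon<1$.
\begin{itemize}
\item It is NEXP-hard to distinguish formulae that have an automaton with at most $2^n$ states from those that need more than $2^{2^{n^{1-\varepsilon}}}$. This holds separately for DPA, LDBA and history-deterministic parity automata. For DPA the problem is NEXP-complete (Theorem~\ref{thm:gap}).
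\item If $\mathrm{EXP}\neq\mathrm{NEXP}$, every on-the-fly translation that spends exponential time per state creates more than $2^{\poly(n)}$ states on some formulae for which $2^n$ suffice (Corollary~\ref{cor:translations}).
\item Some translation to DPA takes exponential time on all formulae with a $2^n$-state DPA if and only if NEXP witnesses can be found in exponential time (Theorem~\ref{thm:search}). Thus a complexity assumption cannot be avoided.
\end{itemize}

The only earlier lower bound that we know for the gap problem is the PSPACE-hardness inherited from satisfiability, which is no obstacle to a translation that may use exponential time. The closest hardness results concern explicitly given objects. Abu Radi and Ehlers~\cite{ae} show that it is NP-hard to decide whether a minimal history-deterministic co-B\"uchi automaton has a deterministic equivalent of exactly the same size. Pitt and Warmuth~\cite{pw} show that the smallest automaton consistent with a finite sample is hard to approximate within any polynomial. The form of our result is modeled on the theorem of Atserias and M\"uller~\cite{am} that short resolution proofs are hard to find.

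The construction draws on several known ideas. Data that must be stored before it is known which part is needed underlies the worst-case bound of~\cite{kv}. Kuperberg and Skrzypczak~\cite{ks} showed that it can be expensive for a deterministic co-B\"uchi automaton to recover from an error. We make recovery cheap precisely when a given 3-CNF formula is satisfiable. This is a finite-state analogue of witness encryption~\cite{ggsw}; Hirahara~\cite{hirahara} uses secret sharing to a similar end. The gap is amplified by composing the instance with itself, as in~\cite{abmp}, and, as in~\cite{bk}, no PCP theorem is needed.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:blocks} contains the main construction, which concerns finite words. Sections~\ref{sec:dpa} and~\ref{sec:ldba} apply it to DPA and LDBA. The main theorems are derived in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

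\section{Preliminaries}\label{sec:prelim}
We write $[n]$ for $\{1,\dots,n\}$. Exponential time means time $2^{\poly(n)}$, and EXP and NEXP are the corresponding deterministic and non-deterministic classes.

\subsection{Infinite Words and $\omega$-automata}
An automaton over $\Sigma$ is a tuple $(Q,Q_0,\delta,\alpha)$ with finitely many states $Q$, initial states $Q_0$, transition function $\delta:Q\times\Sigma\to\mathcal P(Q)$ and acceptance condition $\alpha$. A \emph{B\"uchi} condition is a set of states to be visited infinitely often. A \emph{parity} condition gives each state a priority, and requires that the least priority seen infinitely often be even.

An automaton is \emph{deterministic} if it has one initial state and exactly one successor for each state and letter. When we speak of a deterministic automaton without naming its acceptance condition, we allow any condition that depends only on the set of transitions taken infinitely often. This includes parity, Rabin, Emerson--Lei and Muller conditions. A \emph{transition system} is a pair $(Q,\delta)$ with $\delta:Q\times\Sigma\to Q$, and $\delta$ is extended to finite words as usual.

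An \emph{LDBA} is a B\"uchi automaton with a set $Q_d\supseteq\alpha$ such that each state of $Q_d$ has exactly one successor on each letter, again in $Q_d$. A parity automaton is \emph{history-deterministic} (an HDPA), or good for games~\cite{hp}, if some strategy builds a run on every word letter by letter, without looking ahead, and this run is accepting whenever the word is accepted. Every DPA is an HDPA.

\subsection{Linear Temporal Logic}
Formulae of \textsf{LTL} are built from propositions and $\top$ using Boolean connectives, $\ltlX$ and $\ltlU$. They are interpreted over infinite words whose letters are sets of their propositions. The formula $\ltlX\theta$ holds at time $t$ if $\theta$ holds at $t+1$. The formula $\theta\ltlU\theta'$ holds at $t$ if $\theta'$ holds at some $t'\geq t$ and $\theta$ holds throughout $[t,t')$. We let $\ltlF\theta\coloneqq\top\ltlU\theta$ and $\ltlG\theta\coloneqq\neg\ltlF\neg\theta$. An automaton \emph{for} $\varphi$ accepts the set $\mathcal L(\varphi)$ of words that satisfy $\varphi$ at time $0$.

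The \emph{size} $|\varphi|$ is the number of distinct subformulae of $\varphi$, including Boolean ones. Its \emph{length} is the number of nodes in its syntax tree. The logic \textsf{pLTL} adds the past counterparts of $\ltlX$ and $\ltlU$. We only use that a B\"uchi automaton for a \textsf{pLTL} formula $\varphi$ can be built in time $2^{\bigO(|\varphi|)}$~\cite{lpz,vw}.

\subsection{Succinct Satisfiability and Shattering}
Let $V=\{0,1\}^b$ be a set of variables and $\f{Lit}$ the set of literals over $V$, each encoded by $b+1$ bits. A \emph{succinct instance} is a propositional formula $\Gamma$ with $r\geq 3(b+1)$ arguments. A \emph{clause} is a string $c\in\{0,1\}^r$ that satisfies $\Gamma$, and its first $3(b+1)$ bits encode three literals $c[1],c[2],c[3]$. The instance describes the formula $F_\Gamma\coloneqq\bigwedge_c(c[1]\lor c[2]\lor c[3])$. Descriptions by circuits are a special case, since the remaining bits of $c$ can hold a clause number and gate values.

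Satisfiability of $F_\Gamma$ is NEXP-complete under polynomial-time reductions~\cite{py,bfl}. An \emph{NEXP search problem} is given by a relation $R(x,y)$, with $|y|\leq 2^{\poly(|x|)}$, that is decidable in time $2^{\poly(|x|)}$. The task is to find for $x$ a witness $y$ with $R(x,y)$, if there is one. The completeness proof is the Cook--Levin construction, so a witness can be read off any satisfying assignment of the resulting $F_\Gamma$ in exponential time.

A set $C\subseteq\{0,1\}^J$ \emph{shatters} $J'\subseteq J$ if every element of $\{0,1\}^{J'}$ is the restriction of an element of $C$. We use Pajor's form of the Sauer--Shelah lemma.

\begin{lemma}[\cite{pajor}]\label{lem:pajor}
For finite $J$, every $C\subseteq\{0,1\}^J$ shatters at least $|C|$ subsets of $J$.
\end{lemma}

\section{Encoding Satisfiability in Finite Words}\label{sec:blocks}
Until Section~\ref{sec:main} we fix a succinct instance $\Gamma$ and a number $d\geq1$. Let $g$ be the maximum of $r$ and the length of $\Gamma$. All constants hidden in $\bigO$-notation are absolute.

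\subsection{The Idea Behind the Construction}
We define finite words called \emph{blocks}. A valid block has an entry key and an exit key. A small automaton that is told the entry key can check the block and compute its exit key. Without the entry key, it can still compute the exit key if a satisfying assignment of $F_\Gamma$ is built into its transitions. If there is no such assignment, then an automaton with fewer than $2^{2^d}$ states can be prevented from learning anything about the exit key.

A block is a sequence of rounds. A round lists pieces of data, each labeled by a conjunction of literals, and only afterwards reveals which label matters. The selected data announces the label that will matter in the next round. An automaton that selects correctly once can therefore follow the rest of the block. An automaton that is lost selects a label that is true under its assignment. Validity ensures that this succeeds at least once per block.

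\subsection{Covers and Menus}
A \emph{term} of depth $h$ is an element of $\f{Lit}^h$. An assignment satisfies a term if it satisfies all of its literals. Two terms of equal depth \emph{clash} if they have complementary literals at the same index. No assignment satisfies two clashing terms, and no term clashes with itself. For a set or sequence $R$ of terms, $\ell R$ is obtained by putting the literal $\ell$ in front of each term.

\begin{definition}[Covers and menus]
The only \emph{cover} of depth $0$ is the sequence consisting of the empty term. A cover of depth $h+1$ is the concatenation of $c[1]R_1$, $c[2]R_2$ and $c[3]R_3$, where $c$ is a clause and $R_1,R_2,R_3$ are covers of depth $h$. A \emph{menu} of depth $h$ is a set of $2^h$ pairwise clashing terms of depth $h$.
\end{definition}

\begin{lemma}\label{lem:cover}
An assignment that satisfies $F_\Gamma$ satisfies some term of every cover.
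\end{lemma}
\begin{proof}
By induction on the depth: it satisfies some $c[i]$ and some term of $R_i$.
\end{proof}

For example, the covers of depth $1$ list the literals of a clause, and the menus are the sets $\{v,\neg v\}$. If a set $X$ meets all these menus, choose a literal in $X$ for each variable and make the chosen literals false. The resulting assignment either satisfies $F_\Gamma$ or falsifies a clause, whose literals then all belong to $X$. We now extend this observation to any depth. For a set $X$ of terms and a term $\rho$, let $X_\rho\coloneqq\{\tau\mid\rho\tau\in X\}$.

\begin{definition}[Thick sets and candidates]
A subset of $\f{Lit}^0$ is \emph{thick} if it is non-empty. A set $X\subseteq\f{Lit}^{h+1}$ is thick if for every $v\in V$ at least one of $X_v$ and $X_{\neg v}$ is thick. For any $X\subseteq\f{Lit}^{h+1}$, let $A_X$ be the assignment that makes $v$ false exactly when $X_v$ is thick. The \emph{candidates} of a set $X\subseteq\f{Lit}^h$ are the assignments $A_{X_\rho}$, where $\rho$ has depth less than $h$.
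\end{definition}

\begin{lemma}\label{lem:menu}
Let $X\subseteq\f{Lit}^h$ meet every menu of depth $h$. Then some candidate of $X$ satisfies $F_\Gamma$, or $X$ contains all terms of some cover of depth $h$.
\end{lemma}
\begin{proof}
We first show by induction that a set that is not thick is disjoint from some menu. At depth $0$ such a set is empty. At greater depth there is a $v$ such that neither $X_v$ nor $X_{\neg v}$ is thick. They are disjoint from menus $M$ and $M'$, respectively, and $vM\cup(\neg v)M'$ is a menu disjoint from $X$.

It remains to show that a thick set $X$ with no satisfying candidate contains a cover. This is clear at depth $0$. At greater depth, $A_X$ falsifies some clause $c$. For every literal $\ell$ that is false under $A_X$, the set $X_\ell$ is thick. For $\ell=v$ this is the definition of $A_X$, and for $\ell=\neg v$ it holds because $X$ is thick and $X_v$ is not. The candidates of $X_\ell$ are candidates of $X$. By induction, each $X_{c[i]}$ contains a cover $R_i$, so $X$ contains the cover formed from $c$ and $R_1,R_2,R_3$.
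\end{proof}

From now on all terms, covers and menus have depth $d$.

\subsection{Keys}
A cover has $3^d$ terms, but it can be traversed with a stack of height $d$. A \emph{position} is a sequence $p=(c_1,i_1),\dots,(c_d,i_d)$ of clauses $c_h$ and indices $i_h\in[3]$. Its \emph{goal} is the term $c_1[i_1]\cdots c_d[i_d]$. It is \emph{first} if all its indices are $1$, and \emph{last} if all are $3$. A position $p'$ is a \emph{successor} of $p$ if there is a level $h$ such that
\begin{itemize}
\item $(c'_j,i'_j)=(c_j,i_j)$ for all $j<h$,
\item $c'_h=c_h$ and $i'_h=i_h+1$, and
\item $i_j=3$ and $i'_j=1$ for all $j>h$.
\end{itemize}
Along a chain of successors from a first to a last position, the index vectors run through $[3]^d$ in lexicographic order. The only constraint on the clauses is that $c_h$ is determined by $(i_1,\dots,i_{h-1})$. The sequences of goals of such chains are therefore exactly the covers.

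\begin{definition}[Keys]
Let $k\coloneqq d(b+1)+d(r+2)+1$. A \emph{key} is any string $\kappa\in\{0,1\}^k$. It consists of a term $\f{term}(\kappa)$, a field $\f{pos}(\kappa)$ that may encode a position, and one \emph{spare bit}. A key is a \emph{hit} if $\f{pos}(\kappa)$ is a position with goal $\f{term}(\kappa)$. We write
\begin{itemize}
\item $\f{Init}(\kappa)$ if $\f{pos}(\kappa)$ is a first position;
\item $\f{Fin}(\kappa)$ if $\kappa$ is a hit and $\f{pos}(\kappa)$ is a last position;
\item $\f{Step}(\kappa,\kappa')$ if $\f{pos}(\kappa')=\f{pos}(\kappa)$, or if $\kappa$ is a hit and $\f{pos}(\kappa')$ is a successor of $\f{pos}(\kappa)$.
\end{itemize}
A \emph{key path} is a sequence $\kappa_1,\dots,\kappa_N$ with $\f{Init}(\kappa_1)$, $\f{Fin}(\kappa_N)$ and $\f{Step}(\kappa_i,\kappa_{i+1})$ for all $i<N$.
\end{definition}

The three predicates ignore the spare bits. They are defined by propositional formulae of size $\bigO(dg)$ and length $\poly(d,g)$. Indeed, each level needs a constant number of copies of $\Gamma$ and of comparisons between fields, and the conjunctions over $j<h$ and $j>h$ can be shared between different $h$.

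\begin{lemma}\label{lem:path}
A sequence $\tau_1,\dots,\tau_N$ is the sequence of terms of a key path if and only if it has a subsequence that ends at index $N$ and is a cover.
\end{lemma}
\begin{proof}
In a key path, take the last key and all keys after which the position changes. They are hits, and their positions form a chain from a first to a last position. Conversely, let a cover occur at indices $n_1<\dots<n_{3^d}=N$, let $p_1,\dots,p_{3^d}$ be a corresponding chain, and put $n_0=0$. For $n_{j-1}<i\leq n_j$, give $\kappa_i$ the term $\tau_i$ and the position $p_j$.
\end{proof}

\subsection{Rounds and Blocks}
Let $s\coloneqq\lceil\log_2 4k\rceil$, and let $Y\coloneqq\{0,1\}^{[2k]\times[s]}$ be the set of Boolean matrices with $2k$ rows and $s$ columns. For $y,z\in Y$, let $\langle y,z\rangle\in\{0,1\}^{2k}$ be the string whose $i$-th bit is $\bigvee_{j}(y_{ij}\land z_{ij})$. When $z$ has a single $1$ in each row, this selects one bit from each row of $y$. We regard $\langle y,z\rangle$ as a pair of keys.

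Our propositions are $\#$, $e$, a vector $\vec t$ encoding a term, and propositions $y_{ij}$ encoding a matrix. Their number is
\[ L\coloneqq 2+d(b+1)+2ks=\bigO(dg\log(dg)). \]
Every letter thus carries a term and a matrix. A letter without $\#$ is an \emph{offer}, and a letter with $\#$ is a \emph{request}. A request is \emph{final} if it contains $e$. We abbreviate $\#\land e$ by $\$$.

\begin{definition}[Rounds]
A \emph{round} is a finite sequence of offers followed by a request $(\tau,z)$. It is \emph{answered} if it has an offer whose term does not clash with $\tau$, and the first such offer is of the form $(\tau,y)$. This offer is then its \emph{answer}, and $\langle y,z\rangle$ is its \emph{message}.
\end{definition}

\begin{definition}[Blocks]
A \emph{block} is a sequence of rounds in which the last request, and no other, is final. A block with $N$ rounds is \emph{valid} if there are keys $\kappa_1,\dots,\kappa_{N+1}$ such that $\kappa_1,\dots,\kappa_N$ is a key path and, for each $i\in[N]$, round $i$ is answered, requests the term $\f{term}(\kappa_i)$ and has the message $(\kappa_i,\kappa_{i+1})$. For a valid block $x$ we let $\f{in}(x)\coloneqq\kappa_1$ and $\f{out}(x)\coloneqq\kappa_{N+1}$.
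\end{definition}

Note that validity places no restriction on $\f{out}(x)$.

\subsection{Verifying and Decoding Blocks}
\begin{lemma}[The verifier]\label{lem:verifier}
There is a transition system with $2^{\bigO(L)}$ states and a start state for each key $\kappa$ that, on reading a block $x$, determines whether $x$ is valid with $\f{in}(x)=\kappa$, and if so computes $\f{out}(x)$.
\end{lemma}
\begin{proof}
The verifier holds a current key $\kappa$, and first checks $\f{Init}(\kappa)$. In each round it stores the first offer that does not clash with $\f{term}(\kappa)$. At the request $(\tau,z)$ it checks that $\tau=\f{term}(\kappa)$, that an offer $(\tau,y)$ is stored, and that $\langle y,z\rangle=(\kappa,\kappa')$ for some $\kappa'$. If the request is final, it checks $\f{Fin}(\kappa)$ and outputs $\kappa'$. Otherwise it checks $\f{Step}(\kappa,\kappa')$ and continues with $\kappa'$. A failed check is remembered until the end of the block. A state consists of a key, a letter and a constant number of bits.
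\end{proof}

\begin{lemma}[The decoder]\label{lem:decoder}
If $F_\Gamma$ is satisfiable, there is a transition system with $2^{\bigO(L)}$ states and a single start state that computes a key from each block $x$, and this key is $\f{out}(x)$ whenever $x$ is valid.
\end{lemma}
\begin{proof}
Fix a satisfying assignment $A$. The decoder either holds a key or is \emph{lost}, and initially it is lost. If it holds $\kappa$, it stores the first offer of the round with term $\f{term}(\kappa)$. If it is lost, it stores the first offer whose term is satisfied by $A$. At the request $(\tau,z)$, if the stored offer is of the form $(\tau,y)$, it takes the second half of $\langle y,z\rangle$ as its key. Otherwise it becomes lost. At the end of the block it outputs its key, or $0^k$ if it is lost.

Let $x$ be valid, with keys $\kappa_i$ and $\tau_i\coloneqq\f{term}(\kappa_i)$. Suppose that the offer stored in round $i$ has term $\tau_i$. In both modes it is then the first offer with that term, which is the answer. So if the decoder holds a key after round $i$, that key is $\kappa_{i+1}$. In that case it stores the answer of round $i+1$, and by induction holds the correct key until the end.

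By Lemmas~\ref{lem:cover} and~\ref{lem:path}, $A$ satisfies some $\tau_i$. All offers before the answer of round $i$ clash with $\tau_i$, so $A$ satisfies none of their terms. Hence, if the decoder is still lost in round $i$, it stores the answer and obtains a key.
\end{proof}

\subsection{Hiding the Exit Key}
We now prove a converse of Lemma~\ref{lem:decoder}. Let $(Q,\delta)$ be any transition system over our alphabet.

\begin{definition}[Hidden terms]\label{def:hidden}
A term $\tau$ is \emph{hidden} at $q\in Q$ if there are $q'\in Q$ and $z\in Y$ with the following property. For every $\mu\in\{0,1\}^{2k}$ there is a sequence $u$ of offers such that $\delta(q,u)=q'$ and $u$ followed by a request $(\tau,z)$ is an answered round with message $\mu$. We write $H(q)$ for the set of terms hidden at $q$. The \emph{candidates} of $(Q,\delta)$ are the candidates of all the sets $H(q)$.
\end{definition}

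The candidates can be computed in time $2^{\bigO(L)}\cdot\poly(|Q|)$. For fixed $q,q',\tau,z,\mu$, we ask for a path from $q$ to $q'$ that reads offers clashing with $\tau$, then an offer $(\tau,y)$ with $\langle y,z\rangle=\mu$, and then arbitrary offers. This is a reachability question. Thickness of the $2^{\bigO(L)}$ sets $H(q)_\rho$ is then evaluated from the definition.

\begin{lemma}\label{lem:hidden}
If $|Q|<2^{2^d}$, then $H(q)$ meets every menu, for every $q\in Q$.
\end{lemma}
\begin{proof}
Let $\{\tau_1,\dots,\tau_M\}$ be a menu, where $M=2^d$. Each tuple $(y_1,\dots,y_M)\in Y^M$ gives a sequence of offers $(\tau_1,y_1)\cdots(\tau_M,y_M)$. There is a state $q'$ such that the set $C$ of tuples leading from $q$ to $q'$ has
\[ |C|\geq |Y|^M/|Q|>(|Y|/2)^M. \]
As $C$ is contained in the product of its projections, some projection $C_h\subseteq Y$ has more than $|Y|/2$ elements. By Lemma~\ref{lem:pajor}, $C_h$ shatters more than half of the subsets of $[2k]\times[s]$. The fraction of subsets that miss some row is at most $2k\cdot2^{-s}\leq 1/2$. So $C_h$ shatters a set that meets every row, and hence a set with exactly one element in each row. Let $z$ be the indicator matrix of the latter. Then $\langle y,z\rangle$ takes every value as $y$ ranges over $C_h$.

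The terms of the menu clash pairwise, so the request $(\tau_h,z)$ is always answered by the $h$-th offer. Thus $q'$ and $z$ show that $\tau_h\in H(q)$.
\end{proof}

\begin{lemma}[Hiding lemma]\label{lem:hiding}
Suppose that $|Q|<2^{2^d}$ and that no candidate of $(Q,\delta)$ satisfies $F_\Gamma$. Then for every $q\in Q$ there are a state $f(q)$ and distinct keys $\kappa_q^0,\kappa_q^1$ with the following property. For every $\beta\in\{0,1\}$ and every key $\kappa'$ there is a valid block $x$ with
\[ \f{in}(x)=\kappa_q^\beta,\qquad \f{out}(x)=\kappa',\qquad \delta(q,x)=f(q). \]
\end{lemma}
\begin{proof}
For each state $p$ and each $\tau\in H(p)$, fix $p'$ and $z$ as in Definition~\ref{def:hidden}. Draw an edge labeled $\tau$ from $p$ to the state reached from $p'$ by the non-final request $(\tau,z)$. Each edge can be realized by a round with any message we like.

In the resulting graph, choose a state $q^*$ that is reachable from $q$ and lies in a bottom strongly connected component. By Lemmas~\ref{lem:hidden} and~\ref{lem:menu}, $H(q^*)$ contains all terms of some cover. Walk from $q$ to $q^*$. Then, for each term of the cover in order, take the edge from $q^*$ with that label, and walk back to $q^*$ unless the term was the last one. Walking back is possible because no edge leaves the component.

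Let $\tau_1,\dots,\tau_N$ be the labels of the whole walk. By Lemma~\ref{lem:path} they are the terms of a key path $\kappa_1,\dots,\kappa_N$. Let $\kappa_q^\beta$ be $\kappa_1$ with its spare bit set to $\beta$.

Given $\beta$ and $\kappa'$, replace $\kappa_1$ by $\kappa_q^\beta$ and put $\kappa_{N+1}\coloneqq\kappa'$. Realize the $i$-th edge by a round with message $(\kappa_i,\kappa_{i+1})$, and make the last request final. This is a valid block with the required keys. Neither its last letter nor the state just before that letter depends on $\beta$ or $\kappa'$. We take $f(q)$ to be the state after that letter.
\end{proof}

\subsection{Describing Blocks in \textsf{LTL}}
A formula can look ahead to the request, so it has no difficulty in finding messages. Let $\f{req}(\theta)\coloneqq\neg\#\ltlU(\#\land\theta)$, and write $\hat p\coloneqq\f{req}(p)$ for a proposition $p$. Within a round, $\hat p$ is the value of $p$ at the request. Let $\hat t$ be the vector of these formulae for the propositions in $\vec t$, and let $\f{fit}$ be the Boolean combination stating that the terms $\vec t$ and $\hat t$ do not clash. With equality of vectors understood bitwise, we define
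\begin{align*}
\f{off}(\theta)&\coloneqq\neg\f{fit}\ltlU(\f{fit}\land\theta), &
\f{ans}&\coloneqq\f{off}(\neg\#\land\vec t=\hat t),\\
m_i&\coloneqq\f{off}\Big(\bigvee_{j\in[s]}(y_{ij}\land\hat y_{ij})\Big)\quad(i\in[2k]), &
\f{link}&\coloneqq\bigwedge_{i\in[k]}\big(m_{k+i}\leftrightarrow\f{req}(\ltlX m_i)\big).
\end{align*}
Since $\f{fit}$ holds at the request itself, $\f{off}(\theta)$ at the start of a round evaluates $\theta$ at the first letter of that round whose term does not clash with the requested one. So $\f{ans}$ states that the round is answered, and the $m_i$ are then the bits of its message. If the next round is answered too, $\f{link}$ states that the second key of this message is the first key of the next.

Put $\vec m\coloneqq(m_1,\dots,m_k)$ and $\vec m'\coloneqq(m_{k+1},\dots,m_{2k})$. At the start of a block, the formula $\f{all}(\theta)\coloneqq\theta\land((\#\to\ltlX\theta)\ltlU\$)$ states that $\theta$ holds at the start of each of its rounds. Let
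\begin{align*}
\f{round}&\coloneqq\f{ans}\land(\f{term}(\vec m)=\hat t)\land(\hat e\to\f{Fin}(\vec m))\land\big(\neg\hat e\to(\f{Step}(\vec m,\vec m')\land\f{link})\big),\\
\f{valid}&\coloneqq\f{Init}(\vec m)\land\f{all}(\f{round}),\\
\f{chain}&\coloneqq\f{all}(\hat e\to\f{link}),\\
\f{flag}&\coloneqq\f{all}(\hat e\to m_{k+1}).
\end{align*}
These formulae have size $\bigO(dg\log(dg))$, length $\poly(d,g)$ and constant temporal nesting depth. The discussion above gives their meaning.

\begin{lemma}\label{lem:formulae}
Let $w$ be an infinite word that starts with a block $x$. Then $w\models\f{valid}$ if and only if $x$ is valid. If $x$ is valid, then $w\models\f{flag}$ if and only if $\f{out}(x)$ begins with $1$. If moreover $x$ is followed by a valid block $x'$, then $w\models\f{chain}$ if and only if $\f{out}(x)=\f{in}(x')$.
\end{lemma}

\section{From Blocks to DPA}\label{sec:dpa}
The formula for deterministic automata is
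\[ \varphi_\Gamma\coloneqq\ltlF\ltlG\big(\$\to\ltlX(\f{valid}\land\f{chain})\big). \]
A word with finitely many final requests satisfies $\varphi_\Gamma$. Any other word is a sequence of blocks $x_1x_2\cdots$. By Lemma~\ref{lem:formulae}, it satisfies $\varphi_\Gamma$ if and only if, for almost all $i$, the block $x_i$ is valid and $\f{out}(x_i)=\f{in}(x_{i+1})$.

\begin{proposition}\label{prop:dpa-upper}
If $F_\Gamma$ is satisfiable, then $\varphi_\Gamma$ has a DPA with priorities $1$ and $2$, and $\neg\varphi_\Gamma$ has a deterministic B\"uchi automaton, each with $2^{\bigO(L)}$ states.
\end{proposition}
\begin{proof}
Run the verifier and the decoder side by side on each block. The verifier receives the key $0^k$ for $x_1$, and for $x_{i+1}$ it receives the key decoded from $x_i$. The state entered at the end of a block that the verifier rejects has priority $1$. All other states have priority $2$. Words with finitely many final requests are accepted.

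If $x_1x_2\cdots$ satisfies $\varphi_\Gamma$, then for almost all $i$ the decoded key is $\f{out}(x_i)=\f{in}(x_{i+1})$, and the verifier accepts $x_{i+1}$. Conversely, suppose that the verifier accepts almost all blocks. Then almost all blocks are valid, so for almost all $i$ it receives $\f{out}(x_i)$ for $x_{i+1}$. Its acceptance gives $\f{in}(x_{i+1})=\f{out}(x_i)$. For $\neg\varphi_\Gamma$, make the states of priority $1$ accepting.
\end{proof}

\begin{proposition}\label{prop:dpa-lower}
If a deterministic automaton for $\varphi_\Gamma$ or $\neg\varphi_\Gamma$ has fewer than $2^{2^d}$ states, then one of its candidates satisfies $F_\Gamma$.
\end{proposition}
\begin{proof}
Suppose not, and apply Lemma~\ref{lem:hiding}. Iterating $f$ from the initial state leads to a state $q$ on a cycle of $f$. Let $w_0$ be a sequence of blocks that reaches $q$. For $\beta,\gamma\in\{0,1\}$, go once around the cycle with one valid block per step, as follows. The first block has entry key $\kappa_q^\beta$, and a block starting in another state $p$ has entry key $\kappa_p^0$. The exit key of the last block is $\kappa_q^\gamma$, and every other exit key is the next entry key. This gives a word $u_{\beta\gamma}$ that loops on $q$.

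The word $w_0(u_{01}u_{10})^\omega$ satisfies $\varphi_\Gamma$. The word $w_0(u_{01}u_{01}u_{10})^\omega$ does not, because the exit key $\kappa_q^1$ is infinitely often followed by the entry key $\kappa_q^0$. Both runs take the same transitions infinitely often, namely those of the two loops. This is a contradiction.
\end{proof}

The bound carries over to history-deterministic automata by an argument of Boker et al.~\cite{bkks}.

\begin{proposition}\label{prop:hd}
If $F_\Gamma$ is unsatisfiable, every HDPA for $\neg\varphi_\Gamma$ has at least $2^{2^d-\bigO(L)}$ states.
\end{proposition}
\begin{proof}
We first build an HDPA $\mathcal B$ for $\varphi_\Gamma$ with $2^{\bigO(L)}$ states. It runs the verifier, starting with $0^k$. After an accepted block it continues with the computed exit key. After a rejected block it visits priority $1$ and guesses the next key. All other priorities are $2$. Every accepted word satisfies $\varphi_\Gamma$. A strategy that guesses $\f{out}(x)$ whenever the rejected block $x$ was valid accepts every word that satisfies $\varphi_\Gamma$.

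Let $\mathcal A$ be an HDPA for $\neg\varphi_\Gamma$. Consider the game on pairs of states of $\mathcal A$ and $\mathcal B$ in which the first player chooses letters and the second chooses transitions in both automata. The second player wins if one of the two runs is accepting. She wins by following the strategies of both automata. Her objective is a disjunction of parity conditions, hence a Rabin condition, so she has a positional winning strategy~\cite{klarlund}.

This strategy turns the product into a deterministic automaton, to which we give the priorities of $\mathcal A$. It accepts only words of $\mathcal L(\mathcal A)$. It accepts all of them, since on these words the run of $\mathcal B$ cannot be accepting. By Proposition~\ref{prop:dpa-lower}, the product has at least $2^{2^d}$ states.
\end{proof}

\section{From Blocks to LDBA}\label{sec:ldba}
An LDBA for $\varphi_\Gamma$ can guess one key on entering its deterministic part and follow the chain from there. We therefore use a second formula, in which the keys of different blocks are unrelated. Let $\f{every}(\theta)\coloneqq\ltlG((\$\land\ltlX\ltlF\$)\to\ltlX\theta)$, and
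\[ \psi_\Gamma\coloneqq\f{every}(\f{valid})\to\f{every}(\f{flag}). \]
Call a block of a word \emph{inner} if it directly follows a final request. The formula states that if all inner blocks are valid, then all their exit keys begin with $1$.

\begin{proposition}\label{prop:ldba}
If $F_\Gamma$ is satisfiable, then $\psi_\Gamma$ has an LDBA with $2^{\bigO(L)}$ states. Otherwise every LDBA for $\psi_\Gamma$ has at least $2^{2^d}$ states.
\end{proposition}
\begin{proof}
For the upper bound we take the union of two automata. The first guesses an inner block and checks that it is invalid. At the start of each round it guesses the term to be requested, and the run stops if the guess turns out wrong. It can then find the message, if there is one, by storing a single offer. By also keeping the previous message, it decides whether the block is valid. At the end of an invalid block it enters an accepting sink.

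The second automaton is deterministic. It runs the decoder on every inner block, and enters a rejecting sink if a decoded key begins with $0$. Its other states are accepting. A word with an invalid inner block satisfies $\psi_\Gamma$ and is accepted by the first automaton. Any other word is rejected by the first, and by Lemma~\ref{lem:decoder} it is accepted by the second exactly when it satisfies $\psi_\Gamma$.

For the lower bound, let $F_\Gamma$ be unsatisfiable and consider an LDBA for $\psi_\Gamma$ with fewer than $2^{2^d}$ states. Its part $Q_d$ is non-empty, and it is a transition system to which Lemma~\ref{lem:hiding} applies. List the pairs in $\{1,2,\dots\}\times Q_d$ as $(i_1,q_1),(i_2,q_2),\dots$ in order of first component, so that $i_j\leq j$.

We choose blocks $x_j$ and $x'_j$ inductively. Let $p_j\coloneqq\delta(q_j,x_{i_j}\cdots x_{j-1})$. By Lemma~\ref{lem:hiding} there are valid blocks $x_j$ and $x'_j$ with $\delta(p_j,x_j)=\delta(p_j,x'_j)$ whose exit keys begin with $1$ and $0$, respectively.

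Let $\sigma$ be a final request. The word $\sigma x_1x_2\cdots$ satisfies $\psi_\Gamma$, so it has an accepting run. At the start of some block $x_i$ this run is in a state $q\in Q_d$. Take $j$ with $(i_j,q_j)=(i,q)$. The run is then in $p_j$ at the start of $x_j$, so the word remains accepted when $x_j$ is replaced by $x'_j$. All inner blocks of the new word are valid, and one exit key begins with $0$. The new word therefore violates $\psi_\Gamma$, a contradiction.
\end{proof}

\section{The Complexity of Finding Small Automata}\label{sec:main}
Fix $0<\varepsilon<1$, and let $\mathcal C$ be one of the classes DPA, HDPA and LDBA. Let $m_{\mathcal C}(\varphi)$ be the least number of states of an automaton in $\mathcal C$ for $\varphi$. We call $\varphi$ \emph{$\mathcal C$-small} if $m_{\mathcal C}(\varphi)\leq2^{|\varphi|}$, and \emph{$\mathcal C$-large} if $m_{\mathcal C}(\varphi)>2^{2^{|\varphi|^{1-\varepsilon}}}$.

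\begin{theorem}\label{thm:gap}
For each of the three classes $\mathcal C$, distinguishing $\mathcal C$-small from $\mathcal C$-large \textsf{LTL} formulae is NEXP-hard under polynomial-time reductions. This holds for formulae of constant temporal nesting depth, written without sharing. For DPA the problem is in NEXP, even for \textsf{pLTL}, and the large formulae produced by the reduction are large for all deterministic automata.
\end{theorem}
\begin{proof}
Given $\Gamma$, let $d\coloneqq g^{\lceil2/\varepsilon\rceil}$. Output $\varphi_\Gamma$ for DPA, $\neg\varphi_\Gamma$ for HDPA, and $\psi_\Gamma$ for LDBA. Let $C$ be a constant such that the automata constructed in Propositions~\ref{prop:dpa-upper} and~\ref{prop:ldba} have at most $2^{CL}$ states. Repeatedly conjoin $\top$ to the output until its size $n$ is at least $CL$. All this takes polynomial time, and the output is small if $F_\Gamma$ is satisfiable.

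Since $g\leq d^{\varepsilon/2}$, we have $n=\bigO(dg\log(dg))=\bigO(d^{1+\varepsilon/2}\log d)$, and so $n^{1-\varepsilon}=o(d)$. By padding $\Gamma$ we may assume that $g$ exceeds any given constant. Then $n^{1-\varepsilon}<d-1$, and for unsatisfiable $F_\Gamma$ each of Propositions~\ref{prop:dpa-lower}, \ref{prop:hd} and~\ref{prop:ldba} gives a lower bound of at least $2^{2^{d-1}}$. So the output is large.

For membership, guess a DPA with at most $2^{|\varphi|}$ states. Its alphabet has at most $2^{|\varphi|}$ letters. Check that its language is disjoint from $\mathcal L(\neg\varphi)$, and that the complement of its language is disjoint from $\mathcal L(\varphi)$. Both are emptiness tests on products with B\"uchi automata of size $2^{\bigO(|\varphi|)}$.
\end{proof}

As $\mathrm{NP}\neq\mathrm{NEXP}$~\cite{sfm}, it follows unconditionally that no fragment of \textsf{LTL} with a membership test in NP contains all small formulae and no large ones.

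A \emph{translation} to $\mathcal C$ is an algorithm that writes out, for each formula $\varphi$, an automaton in $\mathcal C$ for $\varphi$. We call it \emph{output-sensitive} if it runs in time $2^{\poly(|\varphi|+\log m_{\mathcal C}(\varphi))}$. This is a weaker demand than $2^{\bigO(|\varphi|)}\cdot\poly(m_{\mathcal C}(\varphi))$. We call it \emph{on-the-fly} if its states have names of length $2^{\poly(|\varphi|)}$, and the initial states, as well as the successors and acceptance status of a given state, are computable in time $2^{\poly(|\varphi|)}$.

\begin{corollary}\label{cor:translations}
Let $\mathcal C$ be one of the three classes, and let $T$ be non-decreasing and time-constructible with $n\leq T(n)\leq2^{2^{n^{1-\varepsilon}}}$ for large $n$. If a translation from \textsf{LTL} to $\mathcal C$ runs in time $T(|\varphi|)$ on all $\mathcal C$-small formulae, then every NEXP problem is decidable in time $T(\poly(n))^{\bigO(1)}$. In particular, if $\mathrm{EXP}\neq\mathrm{NEXP}$, then
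\begin{enumerate}
\item no translation from \textsf{LTL} to $\mathcal C$ is output-sensitive, and
\item for every on-the-fly translation to $\mathcal C$ and every $c$, there are $\mathcal C$-small formulae $\varphi$ of arbitrarily large size on which it has more than $2^{|\varphi|^c}$ reachable states.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply the reduction of Theorem~\ref{thm:gap} and run the translation for $T(|\varphi|)$ steps. It halts if $\varphi$ is small. If $\varphi$ is large, it has no time to write its output. An output-sensitive translation takes exponential time on small formulae, which gives item~1. So does the exploration of the reachable states of a translation that violates item~2.
\end{proof}

For DPA, Proposition~\ref{prop:dpa-lower} says more than that a small automaton implies satisfiability: it recovers an assignment from the automaton. This lets us name the exact assumption.

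\begin{theorem}\label{thm:search}
The following are equivalent.
\begin{enumerate}
\item Some translation from \textsf{LTL} to DPA takes exponential time on all DPA-small formulae.
\item Some translation from \textsf{pLTL} to DPA takes exponential time on all DPA-small formulae.
\item Every NEXP search problem is solvable in deterministic exponential time.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 2 implies 1. Assume 1, and let $F_\Gamma$ be satisfiable. Translate the formula built in the proof of Theorem~\ref{thm:gap}. This takes time $2^{\poly(g)}$, so for large $g$ the result has fewer than $2^{2^d}$ states. Compute its candidates and test each against all clauses, again in time $2^{\poly(g)}$. By Proposition~\ref{prop:dpa-lower}, one of them satisfies $F_\Gamma$. Running this procedure with a clock gives 3.

Assume 3. By the proof of Theorem~\ref{thm:gap}, finding a DPA for $\varphi$ with at most $2^{|\varphi|}$ states is an NEXP search problem. Solve it, and use any ordinary translation if there is no solution. This gives 2.
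\end{proof}

Statement 3 follows from $\mathrm P=\mathrm{NP}$ and implies $\mathrm{EXP}=\mathrm{NEXP}$. An unconditional refutation of statement 1 would therefore prove $\mathrm P\neq\mathrm{NP}$.

In the hierarchy of Manna and Pnueli~\cite{mp}, $\varphi_\Gamma$ defines a persistence property, as the automaton $\mathcal B$ of Proposition~\ref{prop:hd} shows, and $\neg\varphi_\Gamma$ defines a recurrence property. Directly below these classes lie the obligation properties, which are the languages of deterministic weak automata. For them the finite-word argument still works. We include it, without claiming novelty, to show where the hardness for DPA begins.

\begin{proposition}
If an \textsf{LTL} formula $\varphi$ defines an obligation property, then a DPA for $\varphi$ with the least possible number $m$ of states can be computed in time $2^{\bigO(|\varphi|)}\cdot\poly(m)$.
\end{proposition}
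\begin{proof}
The \emph{type} of a word is the set of subformulae of $\varphi$ that it satisfies. The types that occur can be listed in time $2^{\bigO(|\varphi|)}$, and the type of $\sigma w$ is computable from $\sigma$ and the type of $w$. For a finite word $u$, let $S_u$ be the set of types of the words in the residual $u^{-1}\mathcal L(\varphi)$. This residual consists of all words with type in $S_u$, and $S_{u\sigma}$ is computable from $S_u$ and $\sigma$. Exploring these sets thus builds the automaton of residuals, and no deterministic automaton for $\varphi$ is smaller. For obligation properties it carries a weak acceptance condition that recognizes the language~\cite{ms,loeding}. We find the status of each strongly connected component with a cycle by evaluating $\varphi$ on one ultimately periodic word whose run stays in it.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
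We have shown that it is NEXP-hard to distinguish \textsf{LTL} formulae with singly exponential DPA or LDBA from formulae that nearly attain the doubly exponential worst case. Unless $\mathrm{EXP}=\mathrm{NEXP}$, translations such as those of~\cite{eks,ekrs,lp} therefore cannot be refined so that they find a singly exponential automaton in exponential time whenever one exists.

Some questions remain. Our formulae use a growing number of propositions, and their size counts shared subformulae once. If length is used in place of size, the proof gives some positive constant in place of $1-\varepsilon$. We do not know whether the upper end of the gap can be raised to $2^{2^{\Omega(n)}}$. We also use different formulae for DPA and LDBA, and leave open whether a small LDBA can be found in exponential time under the stronger promise that a small DPA exists. Finally, the lower bounds do not apply to alternating history-deterministic models such as layered automata~\cite{clw}, since $\varphi_\Gamma$ always has a small history-deterministic co-B\"uchi automaton.

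\end{document}
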